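# A short proof that indecomposable fixed-rank cores form a smooth manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core covariance matrix for $p_1\times p_2$ data is a positive semidefinite matrix of order $p=p_1p_2$ with the same two partial traces as $I_p$. Let $p_1,p_2\ge2$ and $p_1/p_2+p_2/p_1<r\le p$. Sung (2025) stated that the canonically indecomposable cores of rank $r$ form a compact embedded submanifold of the rank-$r$ positive semidefinite matrices, and that their $p\times r$ factors form a closed embedded submanifold of the full-rank matrices. We prove both submanifold statements, with their dimensions, from the spectral theorem and the regular level set theorem. The proof needs no Jacobian matrix, graph, quotient manifold or algebraic geometry. The assertions of compactness and closedness are false in general. Under the same assumptions, we determine exactly when each holds, and we show that the manifold is nonempty and dense among the cores of rank at most $r$.

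**Keywords:** canonical decomposability; core covariance matrix; fixed rank; partial trace; submersion.

## 1. Introduction

The covariance of a $p_1\times p_2$ random matrix is often modelled as a Kronecker product $\Sigma_2\otimes\Sigma_1$. To describe departures from this separable model, Hoff, McCormack and Zhang [4] write any positive definite covariance as $K^{1/2}CK^{1/2,\top}$, where $K$ is separable and $C$ is a *core*. If $C=AA^\top$ with $A=[\operatorname{vec}(A_1),\dots,\operatorname{vec}(A_r)]$ and $A_i\in\mathbb R^{p_1\times p_2}$, then $C$ is a core when

$$
\sum_{i=1}^rA_iA_i^\top=p_2I_{p_1},\qquad \sum_{i=1}^rA_i^\top A_i=p_1I_{p_2}.\tag{1}
$$

We call a tuple satisfying (1) *balanced*.

Sung [11] estimates covariances whose core is a convex combination of $I_p$ and a rank-$r$ core, where $p=p_1p_2$. The estimator is computed by optimization on a manifold and rests on the main theorem of that paper [11, Theorem 4.6, with Theorem 3.5 for $r=p$]. The theorem assumes $p_1,p_2\ge2$ and

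$$
p_1/p_2+p_2/p_1<r\le p.\tag{2}
$$

It concerns the set $\mathcal C_{p_1,p_2,r}$ of linearly independent balanced tuples that cannot be simultaneously block-diagonalized, and the set $\mathcal C^+_{p_1,p_2,r}$ of the corresponding cores. It says that both are embedded submanifolds of codimension

$$
\ell:=\binom{p_1+1}{2}+\binom{p_2+1}{2}-1,
$$

in the full-rank $p\times r$ matrices and the rank-$r$ positive semidefinite matrices respectively. It also says that the first is closed and the second is compact.

The proof in [11] is the only earlier one we know. It treats decomposable tuples through Plücker coordinates and the Zariski topology. It then writes a Jacobian in terms of commutation matrices, and finds its rank by intersecting three row spaces with the help of a bipartite graph. Finally it passes from factors to cores through a quotient by the orthogonal group.

Two results on related sets suggest a more direct route. Iten and Colbeck [5, Lemma 19] handle a single partial trace constraint by applying the regular level set theorem on the fixed-rank positive semidefinite matrices themselves. Dykema and Strawn [3, Section 4] show that the critical points of the equations for spherical tight frames are the orthogonally decomposable frames. We use both ideas.

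This article makes three contributions. First, we prove the two submanifold statements, for every $1\le r\le p$ (Theorem 4.3). The equations (1) read $\Pi(C)=I_p$, where $\Pi$ is the orthogonal projection onto a linear space $\mathcal L$ of dimension $\ell$. Moving $A$ to $(I_p+tH)A$ with $H\in\mathcal L$ changes $\Pi(C)$ at the rate $\Pi(HC+CH)$, and

$$
\langle H,\Pi(HC+CH)\rangle=2\|HA\|^2.
$$

One short lemma shows that, for balanced $A$, this form is positive definite exactly when $A$ is indecomposable. Both manifolds are then regular level sets.

Second, under (2), we prove by a one-line dimension count that decomposable tuples have Lebesgue measure zero (Proposition 5.1). This is the sense in which [11] discards a null set.

Third, we correct the two topological assertions, which cannot be proved as stated. For example, $\mathcal C^+_{p_1,p_2,p}$ is never compact, and $\mathcal C_{3,3,3}$ is not closed. Under (2), Theorem 5.3 identifies the closures of both manifolds and proves each assertion for exactly those $(p_1,p_2,r)$ for which it is true. The proof of Theorem 4.3 does not use the second or third contribution.

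### 1.1. Organization

Section 1.2 fixes notation. Section 2 rewrites the core equations and recalls standard facts about manifolds. Section 3 treats full rank, and Section 4 proves the manifold theorem for every rank. Section 5 deals with measure, closedness and compactness, and Section 6 concludes. Two proofs from Section 5 are given in Appendix A.

### 1.2. Notations

Unless stated otherwise, $p_1,p_2\ge2$ and $1\le r\le p=p_1p_2$.

- $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$, and $\|\cdot\|$ is the associated norm.
- $\mathcal S_q$ is the space of symmetric $q\times q$ matrices. Its positive definite elements form $\mathcal S_q^{++}$, and its positive semidefinite elements of rank $r$ form $\mathcal S^+_{q,r}$.
- $\mathbb R_*^{p\times r}$ is the open set of $p\times r$ matrices of rank $r$.
- A tuple $(A_1,\dots,A_r)$ of $p_1\times p_2$ matrices is identified with $A=[\operatorname{vec}(A_1),\dots,\operatorname{vec}(A_r)]\in\mathbb R^{p\times r}$. This linear isomorphism identifies the sets called $\mathcal D_{p_1,p_2,r}$ and $\mathcal C_{p_1,p_2,r}$ in [11].
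- $X\oplus Y$ is the block-diagonal matrix with blocks $X$ and $Y$.
- The partial traces $\operatorname{tr}_j:\mathcal S_p\to\mathcal S_{p_j}$ are determined by $\langle\operatorname{tr}_1M,V\rangle=\langle M,I_{p_2}\otimes V\rangle$ and $\langle\operatorname{tr}_2M,W\rangle=\langle M,W\otimes I_{p_1}\rangle$.

## 2. Preliminaries

### 2.1. The core equations

Following [4, 11], a *core* is a positive semidefinite $C\in\mathcal S_p$ with $\operatorname{tr}_1C=p_2I_{p_1}$ and $\operatorname{tr}_2C=p_1I_{p_2}$. For $C=AA^\top$, the two partial traces are the two sums in (1).

For $V\in\mathcal S_{p_1}$ and $W\in\mathcal S_{p_2}$, put

$$
L(V,W):=I_{p_2}\otimes V-W\otimes I_{p_1}.
$$

This is the matrix of the map $X\mapsto VX-XW$. It vanishes exactly when $V=cI_{p_1}$ and $W=cI_{p_2}$ for a common scalar $c$. Hence the matrices $L(V,W)$ form a subspace $\mathcal L\subset\mathcal S_p$ of dimension $\ell$, and this subspace contains $I_p$.

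Let $\Pi:\mathcal S_p\to\mathcal L$ be the orthogonal projection. The core equations say that both partial traces of $C-I_p$ vanish, that is, $C-I_p\perp\mathcal L$. So for positive semidefinite $C$,

$$
C\text{ is a core}\iff\Pi(C)=I_p.\tag{3}
$$

### 2.2. Smooth manifolds

We use the regular level set theorem in the following form [8, Corollary 5.14 and Proposition 5.38]. If a smooth map from a manifold to an $\ell$-dimensional vector space has surjective differential everywhere, then each level set is a closed embedded submanifold of codimension $\ell$, possibly empty. Its tangent spaces are the kernels of the differential.

We also recall why $\mathcal S^+_{p,r}$ is an embedded submanifold of $\mathcal S_p$. Each of its elements has a positive definite principal $r\times r$ submatrix, say the leading one. Among the symmetric matrices $\left(\begin{smallmatrix}X&Y^\top\\Y&Z\end{smallmatrix}\right)$ with $X\in\mathcal S_r^{++}$, the set $\mathcal S^+_{p,r}$ is the graph $Z=YX^{-1}Y^\top$. Its dimension is therefore $\binom{r+1}2+(p-r)r=pr-\binom r2$.

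## 3. Smooth manifold $\mathcal C^{++}_{p_1,p_2}$

Let $\mathcal C^{++}_{p_1,p_2}$ be the set of positive definite cores. Equation (3) already settles this case.

**Theorem 3.1.** *The set $\mathcal C^{++}_{p_1,p_2}$ is a smooth embedded submanifold of $\mathcal S_p^{++}$ of dimension $\binom{p+1}2-\ell$, with tangent space $\mathcal L^\perp$ at every point. It is not compact.*

**Proof.** By (3), it equals $\mathcal S_p^{++}\cap(I_p+\mathcal L^\perp)$, a nonempty open subset of an affine space. That space has positive dimension, because $W\otimes V\in\mathcal L^\perp$ whenever $V$ and $W$ are symmetric and traceless. A nonempty open subset of such a space is not compact. ∎

## 4. Smooth manifold $\mathcal C^+_{p_1,p_2,r}$

### 4.1. Canonically decomposable cores

**Definition 4.1** ([11, Definition 4.1]). A tuple $A$ is *canonically decomposable*, or *decomposable* for short, if there are invertible $P,Q$ and integers $0<a<p_1$, $0<b<p_2$ such that every $PA_iQ^{-1}$ is block diagonal with blocks of sizes $a\times b$ and $(p_1-a)\times(p_2-b)$.

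The two sets in the main theorem are

$$
\begin{aligned}
\mathcal C_{p_1,p_2,r}&:=\{A\in\mathbb R_*^{p\times r}:A\text{ is balanced and indecomposable}\},\\
\mathcal C^+_{p_1,p_2,r}&:=\{AA^\top:A\in\mathcal C_{p_1,p_2,r}\}.
\end{aligned}
$$

For balanced tuples, decomposability can be tested by a linear system.

**Lemma 4.2.** *A balanced tuple $A$ is decomposable if and only if $HA=0$ for some nonzero $H\in\mathcal L$. In that case $P$ and $Q$ can be chosen orthogonal.*

**Proof.** Suppose $HA=0$ with $H=L(V,W)\ne0$, so that $VA_i=A_iW$ for all $i$. Orthogonal changes of basis preserve (1), so we may assume $V=\operatorname{diag}(v_j)$ and $W=\operatorname{diag}(w_k)$. Then $(A_i)_{jk}=0$ unless $v_j=w_k$. By (1), no row or column is zero in all the $A_i$, so $V$ and $W$ have the same set of eigenvalues. This set has at least two elements, since $H\ne0$. Listing first the rows and columns that belong to one eigenvalue gives the required block form.

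Conversely, let $P,Q,a,b$ be as in Definition 4.1. The idempotents $E=P^{-1}(I_a\oplus0)P$ and $F=Q^{-1}(I_b\oplus0)Q$ satisfy $EA_i=A_iF$. By (1), for any square matrices $E,F$ of these sizes,

$$
\sum_i\|EA_i-A_iF\|^2=p_2\|E\|^2+p_1\|F\|^2-2\sum_i\langle EA_i,A_iF\rangle.
$$

The right side is unchanged when $E$ and $F$ are both transposed, because $\langle EA_i,A_iF\rangle=\langle A_iF^\top,E^\top A_i\rangle$. Hence $E^\top A_i=A_iF^\top$, and $H=L(E+E^\top,F+F^\top)$ satisfies $HA=0$. The form $x^\top(E+E^\top)x$ equals $2\|x\|^2$ on the range of $E$ and $0$ on its kernel. Both subspaces are nonzero, so $E+E^\top$ is not scalar and $H\ne0$. ∎

Since $HA=0$ is equivalent to $HAA^\top=0$, decomposability of a balanced tuple depends only on its core. No positive definite core is decomposable, so $\mathcal C^+_{p_1,p_2,p}=\mathcal C^{++}_{p_1,p_2}$.

The diagonalization in the first half of the proof also occurs in [11]. The second half is an elementary case of the complete reducibility of balanced quiver representations [6]. A similar use of (1) is familiar from the fixed points of unital quantum channels [7].

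**Remark 1.** The second half of the lemma replaces the assertion in [11, Proposition 4.3] that the decomposable tuples form a closed subset of $\mathbb R^{p\times r}$. That assertion is false. Let $N$ be the nilpotent Jordan block of order $3$. The tuple $(I_3,N,N^2)$ is indecomposable, since the only idempotents commuting with $N$ are $0$ and $I_3$. It becomes decomposable when $N$ is replaced by the diagonalizable matrix $N+\operatorname{diag}(0,\varepsilon,2\varepsilon)$, for any $\varepsilon\neq0$.

### 4.2. Proof of the manifold theorem

**Theorem 4.3.** *Let $p_1,p_2\ge2$ and $1\le r\le p$.*

1. *$\mathcal C_{p_1,p_2,r}$ is a smooth embedded submanifold of $\mathbb R_*^{p\times r}$ of dimension*
$$pr-\binom{p_1+1}2-\binom{p_2+1}2+1.$$
2. *$\mathcal C^+_{p_1,p_2,r}$ is a smooth embedded submanifold of $\mathcal S^+_{p,r}$ of dimension*
$$pr-\binom r2-\binom{p_1+1}2-\binom{p_2+1}2+1.$$

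*Each set is bounded and is closed in an open subset of its ambient manifold. The sets may be empty if (2) fails.*

**Proof.** For $C=AA^\top$ with $A\in\mathbb R_*^{p\times r}$, define a linear operator

$$
R_C:\mathcal L\to\mathcal L,\qquad R_C(H):=\Pi(HC+CH).
$$

Since $\langle H,R_C(H)\rangle=2\operatorname{tr}(HCH)=2\|HA\|^2$, the kernel of $R_C$ is $\{H\in\mathcal L:HA=0\}$. The sets

$$
\mathcal U^+:=\{C\in\mathcal S^+_{p,r}:\det R_C\ne0\},\qquad
\mathcal U:=\{A\in\mathbb R_*^{p\times r}:AA^\top\in\mathcal U^+\}
$$

are open in $\mathcal S^+_{p,r}$ and $\mathbb R_*^{p\times r}$. By (3) and Lemma 4.2,

$$
\mathcal C^+_{p_1,p_2,r}=\{C\in\mathcal U^+:\Pi(C)=I_p\},\qquad
\mathcal C_{p_1,p_2,r}=\{A\in\mathcal U:\Pi(AA^\top)=I_p\}.
$$

Take $A\in\mathcal U$, $C=AA^\top$ and $H\in\mathcal L$. For small $t$, the curve $A(t)=(I_p+tH)A$ lies in $\mathcal U$ and the curve $C(t)=A(t)A(t)^\top$ lies in $\mathcal U^+$. Along these curves,

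$$
\frac{d}{dt}\Big|_{t=0}\Pi(C(t))=R_C(H).
$$

The operator $R_C$ is invertible, so these derivatives fill $\mathcal L$. Thus $A\mapsto\Pi(AA^\top)$ on $\mathcal U$ and $C\mapsto\Pi(C)$ on $\mathcal U^+$ both have surjective differential everywhere. Their level sets are closed embedded submanifolds of $\mathcal U$ and $\mathcal U^+$ of codimension $\ell$, which gives the two dimensions. Boundedness follows from $\|A\|^2=\operatorname{tr}C=p$. ∎

Taking kernels of the two differentials also gives the tangent spaces:

$$
T_A\mathcal C_{p_1,p_2,r}=\{HA:H\in\mathcal L\}^\perp,\qquad
T_C\mathcal C^+_{p_1,p_2,r}=T_C\mathcal S^+_{p,r}\cap\mathcal L^\perp.
$$

The next example shows that closedness in $\mathcal U$ cannot in general be improved to closedness in $\mathbb R_*^{p\times r}$.

**Example 4.1.** Let $p_1=p_2=r=3$, let $D=\operatorname{diag}(1,1,-1)$, and let $O_t$ be the quarter turn about the axis $(\sin t,0,\cos t)$. The tuple $(I_3,D,O_t)$ consists of orthogonal matrices, so it is balanced. It has rank $3$ because $O_t$ is not symmetric. At $t=0$ it is block diagonal.

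For $0<t<\pi/2$ it is indecomposable. Otherwise Lemma 4.2 gives a nonscalar $V\in\mathcal S_3$ commuting with $D$ and $O_t$. Such a $V$ has a simple eigenvalue, whose eigenline is preserved by both matrices. But $O_t$ preserves no line except its axis, and $D$ moves that axis. Hence $\mathcal C_{3,3,3}$ is not closed in $\mathbb R_*^{9\times3}$, and $\mathcal C^+_{3,3,3}$ is not compact.

## 5. Measure, closedness and compactness

The lower bound in (2) enters only now. Let $\mathcal Z$ be the set of tuples with a *large zero block*. By this we mean that there are nonzero subspaces $X\subset\mathbb R^{p_1}$ and $Y\subset\mathbb R^{p_2}$ with

$$
X\perp A_iY\ \text{ for all }i,\qquad \frac{\dim X}{p_1}+\frac{\dim Y}{p_2}\ge1.
$$

Having no such block is King's stability condition [6], tested on real subspaces. The next two statements allow $p_1=1$, $p_2=1$ and $r>p$, because we will also apply them to diagonal blocks.

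**Proposition 5.1.** *Every decomposable tuple lies in $\mathcal Z$. If $r>p_1/p_2+p_2/p_1$, then $\mathcal Z$ has Lebesgue measure zero in $\mathbb R^{p\times r}$.*

**Proof.** A decomposition gives zero blocks of sizes $a\times(p_2-b)$ and $(p_1-a)\times b$, with $X$ spanned by rows of $P$ and $Y$ by columns of $Q^{-1}$. The two values of $\dim X/p_1+\dim Y/p_2$ add up to $2$, so one of the blocks is large.

Now fix $a=\dim X\ge1$ and $b=\dim Y\ge1$ with $a/p_1+b/p_2\ge1$. The triples $(X,Y,A)$ with $X\perp A_iY$ for all $i$ form a vector bundle of rank $r(p-ab)$ over a product of two Grassmannians. Since $p_1-a\le bp_1/p_2$ and $p_2-b\le ap_2/p_1$, the base has dimension

$$
a(p_1-a)+b(p_2-b)\le ab\left(\frac{p_1}{p_2}+\frac{p_2}{p_1}\right)<rab.
$$

So the total space has dimension less than $pr$, and its image under the smooth map $(X,Y,A)\mapsto A$ is null [8, Corollary 6.11]. There are finitely many pairs $(a,b)$. ∎

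For $H=L(V,W)$, the tuple $e^HA$ is $(e^VA_ie^{-W})_i$. It has the same rank as $A$, and it is decomposable exactly when $A$ is.

**Lemma 5.2.** *If $A\notin\mathcal Z$, then $e^HA$ is balanced for some $H\in\mathcal L$.*

The proof is in Appendix A.1. Together with Proposition 5.1, it recovers the known almost sure existence of the Kronecker maximum likelihood estimate above the threshold [10, 2]. We can now give the correct form of the topological assertions.

**Theorem 5.3.** *Let $p_1,p_2\ge2$, assume (2), and put $g=\gcd(p_1,p_2)$.*

1. *Both manifolds of Theorem 4.3 are nonempty. The closure of $\mathcal C_{p_1,p_2,r}$ in $\mathbb R^{p\times r}$ is the compact set of all balanced $r$-tuples. The closure of $\mathcal C^+_{p_1,p_2,r}$ in $\mathcal S_p$ is the compact set of all cores of rank at most $r$.*
2. *$\mathcal C_{p_1,p_2,r}$ is closed in $\mathbb R_*^{p\times r}$ if and only if $g=1$ or $r>p\,(1+(g-1)^2)/g^2$.*
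3. *$\mathcal C^+_{p_1,p_2,r}$ is compact if and only if $g=1$ and no core has rank less than $r$. Equivalently, $g=1$ and $p_1^2+p_2^2-(r-1)p>1$.*

The proof is in Appendix A.2. The numerical form of item 3 uses a theorem of Derksen and Makam [2], which is needed nowhere else. By item 3, compactness can occur only for the smallest $r$ allowed by (2). It does occur for $(p_1,p_2,r)=(5,3,3)$. The role of $g$ and the density statement have counterparts for tight frames in [3, Theorem 4.3] and [1, Proposition 5.4].

## 6. Concluding remarks

The operator $R_C$ does all the work in the manifold theorem. Its determinant separates the decomposable cores from the others, and its invertibility shows that the core equations are regular. Since it depends only on $C$, the same calculation serves for cores and for their factors.

The failure of compactness matters for optimization over $\mathcal C^+_{p_1,p_2,r}$. Under (2), every decomposable core of rank $r$ and every core of lower rank is a limit of points of the manifold. Outside the cases in Theorem 5.3(3), the existence of a minimizer on the manifold therefore needs a separate argument.

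## Appendix A. Deferred proofs

Both proofs use the following standard reduction to nonnegative matrices. Given $A$ and $H=L(V,W)$, choose orthonormal eigenbases $(x_j)$ of $V$ and $(y_k)$ of $W$, with eigenvalues $v_j$ and $w_k$. The *weights* of $A$ in these bases are

$$
\alpha_{jk}:=\sum_i(x_j^\top A_iy_k)^2.
$$

Passing from $A$ to $e^HA$ multiplies each entry $x_j^\top A_iy_k$ by $e^{v_j-w_k}$.

### A.1. Proof of Lemma 5.2

For $H\in\mathcal L$, put

$$
\phi_A(H):=\|e^HA\|^2-2\operatorname{tr}H=\langle e^{2H},AA^\top\rangle-\log\det e^{2H}.
$$

As $H$ varies, $e^{2H}=e^{-2W}\otimes e^{2V}$ runs over all Kronecker products of positive definite matrices. Up to constants, $\phi_A$ is thus the negative log-likelihood of the separable model with sample covariance $AA^\top$.

*A minimizer gives a balanced tuple.* This step holds for any tuple $A$. Suppose $H_0$ minimizes $\phi_A$, and let $B=e^{H_0}A$. For $G\in\mathcal L$, the matrix $e^{H_0}e^{tG}e^{H_0}$ is again a Kronecker product of positive definite matrices. Hence $t\mapsto\langle e^{tG},BB^\top\rangle-t\operatorname{tr}G$ is minimal at $t=0$. Differentiating gives $\langle G,BB^\top-I_p\rangle=0$, so $B$ is balanced by (3).

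*A minimizer exists if $A\notin\mathcal Z$.* Fix $H\ne0$. The function

$$
\phi_A(tH)=\sum_{j,k}\alpha_{jk}e^{2t(v_j-w_k)}-2t\operatorname{tr}H
$$

is convex in $t$. We claim that it tends to $+\infty$ as $t\to+\infty$. If not, then $\alpha_{jk}=0$ whenever $v_j>w_k$, and $\operatorname{tr}H\ge0$.

Let $m$ and $M$ be the least and greatest of all the $v_j$ and $w_k$. Then $m<M$, since $H\ne0$. Put $a(\theta)=\#\{j:v_j>\theta\}$ and $b(\theta)=\#\{k:w_k\le\theta\}$. We have

$$
\int_m^M\left(\frac{a(\theta)}{p_1}+\frac{b(\theta)}{p_2}-1\right)d\theta
=\frac{\operatorname{tr}V}{p_1}-\frac{\operatorname{tr}W}{p_2}=\frac{\operatorname{tr}H}{p}\ge0.
$$

So the integrand is nonnegative at some $\theta\in(m,M)$. At this point, $a(\theta)=0$ would force $b(\theta)=p_2$ and $M\le\theta$. Likewise, $b(\theta)=0$ would force $a(\theta)=p_1$ and $m>\theta$. Hence $X=\operatorname{span}\{x_j:v_j>\theta\}$ and $Y=\operatorname{span}\{y_k:w_k\le\theta\}$ are nonzero and give a large zero block. This contradicts $A\notin\mathcal Z$ and proves the claim.

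The set $\{H:\phi_A(H)\le\phi_A(0)\}$ is closed and star-shaped about $0$. If it were unbounded, it would contain the ray from $0$ in some limiting direction, which the claim excludes. So it is compact, and $\phi_A$ attains its minimum. ∎

### A.2. Proof of Theorem 5.3

*Item 1.* By Proposition 5.1 and $r\le p$, almost every tuple has rank $r$ and lies outside $\mathcal Z$. Lemma 5.2 rescales any such tuple to an element of $\mathcal C_{p_1,p_2,r}$, so both manifolds are nonempty.

Let $A$ be any balanced $r$-tuple. Choose tuples $A^{(n)}\to A$ of rank $r$ outside $\mathcal Z$, and $H_n\in\mathcal L$ with $B^{(n)}=e^{H_n}A^{(n)}\in\mathcal C_{p_1,p_2,r}$. We show that $B^{(n)}\to A$ along a subsequence. This is a version of the continuity of matrix scaling [9].

Let $\alpha^{(n)}$ and $\beta^{(n)}$ be the weights of $A^{(n)}$ and $B^{(n)}$ in eigenbases for $H_n$, and put $h^{(n)}_{jk}=v^{(n)}_j-w^{(n)}_k$. Then

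$$
\beta^{(n)}_{jk}=e^{2h^{(n)}_{jk}}\alpha^{(n)}_{jk},\qquad
\|B^{(n)}-A^{(n)}\|^2=\sum_{j,k}\Big(\sqrt{\beta^{(n)}_{jk}}-\sqrt{\alpha^{(n)}_{jk}}\Big)^2.\tag{4}
$$

The weights are bounded, so along a subsequence they converge to matrices $\alpha$ and $\beta$. The tuples $B^{(n)}$ satisfy (1), and the tuples $A^{(n)}$ satisfy it up to an error whose norm tends to zero. Hence $\alpha$ and $\beta$ both have all row sums equal to $p_2$ and all column sums equal to $p_1$. It follows that, for every $n$,

$$
\sum_{j,k}(\beta_{jk}-\alpha_{jk})\,h^{(n)}_{jk}=0.
$$

If $\beta_{jk}\ne\alpha_{jk}$, the first equation in (4) shows that the $(j,k)$ term of this sum is strictly positive for large $n$ in the subsequence. All other terms vanish. Therefore $\alpha=\beta$, and the second equation in (4) gives $B^{(n)}\to A$.

The balanced $r$-tuples form a closed and bounded set, which is thus the closure of $\mathcal C_{p_1,p_2,r}$. Applying the continuous map $A\mapsto AA^\top$ gives the statement about cores.

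*Item 2.* Put $\rho=p(1+(g-1)^2)/g^2$. By Lemma 4.2, a decomposable balanced tuple is block diagonal in orthonormal bases, say with first block of size $a\times b$. Summing the squared entries of the first blocks by rows and by columns gives $ap_2=bp_1$. So $a/p_1=b/p_2=s/g$ for an integer $s$ with $0<s<g$. In particular $g>1$, and the rank of the tuple is at most

$$
ab+(p_1-a)(p_2-b)=p\,\frac{s^2+(g-s)^2}{g^2}\le\rho.
$$

Conversely, let $g>1$, and consider block-diagonal $r$-tuples with the block sizes given by $s=1$. Almost all of them have rank $\min(r,\rho)$. Both blocks have side ratio $p_1:p_2$, so by Proposition 5.1 and Lemma 5.2, almost surely each block can be rescaled to be balanced for its own size. Multiplying the block of size $\tau p_1\times\tau p_2$ by $\tau^{-1/2}$, for each of the two blocks, then makes the whole tuple balanced. None of these operations changes the rank.

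Thus decomposable balanced $r$-tuples exist exactly when $g>1$. Ones of rank $r$ exist exactly when $g>1$ and $r\le\rho$. By item 1, the latter are precisely the limit points that $\mathcal C_{p_1,p_2,r}$ misses in $\mathbb R_*^{p\times r}$.

*Item 3.* By item 1, $\mathcal C^+_{p_1,p_2,r}$ is compact exactly when every balanced $r$-tuple is indecomposable and has rank $r$. By the preceding paragraph, this means that $g=1$ and no core has rank less than $r$.

For the numerical form we use [2, Theorem 1.2]. For $g=1$ and real tuples of length $n$, it gives the following alternative.

- If $p_1^2+p_2^2-np\le1$, then $\phi_A$ attains its minimum for almost every $A$.
- If $p_1^2+p_2^2-np>1$, then $\phi_A$ is unbounded below for every $A$.

In the first case a balanced $n$-tuple exists, by the first step of Appendix A.1. In the second case none exists, since for balanced $A$ the inequality $e^{2H}\succeq I_p+2H$ and (3) give $\phi_A\ge p$. Taking $n=r-1$ finishes the proof. ∎

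## References

[1] J. Cahill, D. G. Mixon and N. Strawn. Connectivity and irreducibility of algebraic varieties of finite unit norm tight frames. *SIAM J. Appl. Algebra Geom.* 1 (2017). Numbering as in arXiv:1311.4748.

[2] H. Derksen and V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5 (2021). arXiv:2007.10206.

[3] K. Dykema and N. Strawn. Manifold structure of spaces of spherical tight frames. *Int. J. Pure Appl. Math.* 28 (2006). Numbering as in arXiv:math/0307367.

[4] P. Hoff, A. McCormack and A. R. Zhang. Core shrinkage covariance estimation for matrix-variate data. *J. R. Stat. Soc. Ser. B* 85 (2023).

[5] R. Iten and R. Colbeck. Smooth manifold structure for extreme channels. *J. Math. Phys.* 59 (2018). Numbering as in the October 2016 version of arXiv:1610.02513.

[6] A. D. King. Moduli of representations of finite dimensional algebras. *Quart. J. Math. Oxford* 45 (1994), 515–530.

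[7] D. W. Kribs. Quantum channels, wavelets, dilations and representations of $\mathcal O_n$. *Proc. Edinb. Math. Soc.* 46 (2003), 421–433.

[8] J. M. Lee. *Introduction to Smooth Manifolds*, second edition. Springer, 2012.

[9] R. Sinkhorn. Continuous dependence on $A$ in the $D_1AD_2$ theorems. *Proc. Amer. Math. Soc.* 32 (1972), 395–398.

[10] I. Soloveychik and D. Trushin. Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149 (2016). arXiv:1512.00336.

[11] B. Sung. Covariance estimation for matrix-variate data via fixed-rank core covariance geometry. arXiv:2512.01070, 2025.
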